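# The Benefits of Mixup Beyond Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup, which trains on convex combinations of pairs of examples, provably outperforms standard training in several data models. Each of these separations is against a fixed baseline, and leaves open whether a better architecture, loss or regularizer would give the same benefit. We prove that in general none can, when gradients are known only to inverse-polynomial accuracy. We construct distributions on $\{-1,0,1\}^d$ on which a randomly initialized two-layer network, trained by gradient descent with Mixup, reaches test error $\varepsilon$ in polynomial time, while every statistical query algorithm with polynomial resources has error at least $1/2-\varepsilon$. If the network output is calibrated after training, the separation becomes $2^{\Omega(d)}$. The result holds for quadratic, softplus, GELU and SiLU activations, and does not depend on how the labels are interpolated. We also exhibit two distributions that $2^{\Omega(d)}$ statistical queries cannot tell apart, on which Mixup has error near $0$ and near $1$ respectively.

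## 1 Introduction

Mixup (Zhang et al., 2018) replaces a training example by a convex combination $\lambda x+(1-\lambda)x'$ of two inputs, and combines their labels in the same way. It is cheap, needs no domain knowledge, and improves test accuracy across many tasks.

Two explanations of this success have been developed. The first treats Mixup as a regularizer: a Taylor expansion turns its objective into the ordinary loss plus a penalty built from moments of the data (Zhang et al., 2021; Carratino et al., 2022; Park et al., 2022). The second concerns feature learning. Zou, Cao, Li and Gu (2023) observed that the label weight need not equal $\lambda$. They then proved that a two-layer network learns rare features from their mixtures with common ones, whereas standard training of the same network does not.

That theorem suggests that letting two examples interact inside the network is useful in itself, but it does not show that the interaction is needed. In the data model of Zou et al., the difference of the two population class means, summed over patches, already classifies every example correctly. So Mixup might only be repairing a defect of one baseline, as the regularization view would predict. This leads to the question we study:

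> Can Mixup learn something that training on single examples cannot learn with any architecture, loss, regularizer or augmentation?

The question has a standard formalization. A noisy gradient of an average over single examples is a *statistical query* (SQ) in the sense of Kearns (1998). A Mixup gradient is instead an average over pairs. We show that ordinary Mixup training can exploit this difference. Our contributions are as follows.

- We give a data model on which all per-example training with noisy gradients fails (Theorem 4.1).
- We prove that gradient descent with Mixup learns this model in polynomial time and tolerates the same noise (Theorem 4.2). Training starts from a Gaussian initialization, uses a constant step size, and has a single phase. The label weight can be any fixed or random number in $[1/2,1]$.
- The resulting separation is error $\varepsilon$ against error $1/2-\varepsilon$. It is superpolynomial for the sign of the network output, and exponential after histogram calibration of that output (Corollary 4.3). To our knowledge, this is the first separation of Mixup from all SQ algorithms.
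- We show that per-example statistics cannot predict whether Mixup will help or hurt (Theorem 4.4). This applies to every fixed-order Taylor approximation of Mixup (Section 5.3).

**Notations.** We identify $\mathbb F_3$ with $\{-1,0,1\}$ and write $\equiv$ for congruence modulo 3. The standard basis vectors are $e_i$. Norms are Euclidean or Frobenius, and $\mathsf s_d(\cdot)$ is the $d$-th largest singular value. Constants in $O,\Omega,\Theta$ may depend on the activation, the mixing rule and the parameter $\rho$ below. We write $\mathrm{poly}$ for a quantity bounded by a power of $d$ with an absolute exponent. All statements are for sufficiently large dimension.

## 2 Related Work

**Theoretical Analysis of Mixup.** Chidambaram et al. (2023) showed that midpoint Mixup learns several features per class. Oh and Yun (2023) showed that Mixup removes an exponential dependence on class separation from the sample complexity of logistic regression. Oh and Yun (2024) proved that CutMix learns extremely rare features. Like the latter work, we study the loss through a convex reparametrization. The lower bounds in these papers concern specified models and algorithms, whereas ours allows any model.

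**Statistical Queries.** Per-example gradient descent with large batches and limited precision is equivalent to SQ learning. With sufficiently precise gradients it can simulate any efficient learner (Abbe and Sandon, 2020; Abbe et al., 2021). Some restriction on precision is therefore needed in a lower bound that covers all architectures; see also Barzilai and Shamir (2026).

Queries on tuples of examples were introduced by Blum, Kalai and Wasserman (2003). The closest result to ours is due to Feldman and Ghazi (2017), who proved that pairwise queries can be exponentially stronger than ordinary ones. Their learner designs queries that perform Gaussian elimination over a large field. In our setting the queries cannot be designed, since they are the gradients that a standard network produces on mixed inputs.

**Feature Learning in Deep Learning Theory.** Input distributions that reveal information about a hard target were used to separate networks from kernels (Daniely and Malach, 2020) and to prove advantages for curricula (Abbe, Cornacchia and Lotfi, 2023). There the information is visible to per-example gradients. Here it must be invisible to all of them. We also use two classical facts: parities are hard for SQ algorithms (Blum et al., 1994), and a polynomial of degree $O(\sqrt n)$ has the sign of an $n$-bit parity on most inputs (Aspnes et al., 1994). Daniely (2016) used such approximations to prove hardness of agnostic learning.

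## 3 Problem Setting

### 3.1 Data Model

Let $n$ be twice an odd number, and let $L=2l+1\le n^{2/3}$ be a positive odd integer. For $u\in\{\pm1\}^n$ put $\chi_I(u)=\prod_{i\in I}u_i$, and let $\Phi(u)=(\chi_I(u))_{|I|\le L}\in\{\pm1\}^N$. For $S\subset[n]$ with $|S|=n/2$, define
$$P_S(u)=(-1)^{l+(|S|-1)/2}\prod_{j=-l}^{l}\Big(\sum_{i\in S}u_i-2j\Big).$$
This is a linear function of $\Phi(u)$. Let $v_S\in\mathbb R^N$ be its coefficient vector, scaled to unit length. We call $v_S$ the *hard feature*.

Set $k=\lceil(N+1)/2\rceil$, $K=2k-1$ and $d=2K+N+1$. Then $N,K=\Theta(d)$ and $k\ge\max\{d/6,n/2\}$. An input has four blocks,
$$x=(x_a,x_b,x_0,x_h)\in\mathbb R^K\times\mathbb R^K\times\mathbb R\times\mathbb R^N.$$

**Definition 3.1.** Fix a constant $\rho\in(0,1)$, and let $p=d^{-6}$ and $\pi_0=1-\rho-1/d-2p$. The *key* consists of a uniformly random set $S$ as above and an independent uniformly random $k$-dimensional subspace $\mathcal C\subset\mathbb F_3^{2k}$. Put $v=v_S$. Given the key, $(x,y)\sim\mathcal D$ is generated as follows, where $s,s'$ are independent uniform signs.

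1. **Common data** (probability $\pi_0$). Draw $y\in\{\pm1\}$ and $i\in[K]$ uniformly, and set $x=s\,(e_i,ye_i,0,0)$.
2. **Hard data** (probability $\rho$). Draw $u$ uniformly, and set $x=(0,0,s,s'\Phi(u))$ and $y=ss'\chi_S(u)$.
3. **Noise data** (probability $1/d$). Draw $x$ uniformly from $\{\pm e_1,\dots,\pm e_d\}$.
4. **Rare data of type A** (probability $p$). Draw $(a,\alpha)\in\mathbb F_3^K\times\mathbb F_3$ uniformly from $\mathcal C$, and set $x=(a,0,\alpha,0)$.
5. **Rare data of type B** (probability $p$). Draw $(b,\beta)$ uniformly from $\mathcal C^\perp$. Independently draw $\xi\in\mathbb R^N$ with $\mathbb P(\xi=\pm e_j)=(1\pm v_j)/(2N)$. Set $x=(0,b,0,\beta\xi)$.

In cases 3–5 the label is an independent uniform sign. We write $\mathcal D^-$ for the distribution obtained by taking $v=-v_S$.

The hard feature enters the inputs only through $\mathbb E\xi=v/N$, and it is masked there by the random symbol $\beta$. Any type A and type B examples satisfy
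$$\langle a,b\rangle+\alpha\beta\equiv0. \tag{1}$$
Mixup will use this relation to remove the mask.

### 3.2 Neural Network Function

We use the two-layer network
$$F(W;x)=\sum_{r=1}^m\sigma(\langle w_{1,r},x\rangle)-\sum_{r=1}^m\sigma(\langle w_{2,r},x\rangle),$$
which predicts $\operatorname{sign}F$. The activation $\sigma$ is $C^3$, has bounded third derivative, and satisfies $\sigma''(0)\ne0$. Softplus, GELU and SiLU qualify. The choice $\sigma(t)=t^2$ gives the network of Zou et al. (2023) with one patch.

The cross-entropy loss for a soft label $y\in[-1,1]$ is
$$\ell(f,y)=\varphi(f)-yf/2,\qquad \varphi(f)=\log(2\cosh(f/2)).$$
It is nonnegative and 1-Lipschitz in $f$. We have $\varphi'(f)=\frac12\tanh(f/2)$, $0<\varphi''\le\frac14$ and $|\varphi'''|\le\frac14$.

### 3.3 Training Algorithms

**Per-example training.** We consider two standard models. Neither restricts computation or the form of the final classifier.

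An *SQ algorithm* adaptively submits functions $f(x,y)\in[-1,1]$. For each it receives a number within a given tolerance of $\mathbb E_{\mathcal D}f$.

A *noisy gradient method* runs for $T$ steps. At step $t$ it adaptively chooses a map $f_t$ from examples to the unit ball of a Euclidean space, and observes
$$\frac1B\sum_{i=1}^Bf_t(x_i,y_i)+N(0,\nu^2I).$$
The $B$ independent examples may be fresh or reused from earlier steps, according to a fixed schedule. The map $f_t$ may use a fresh random seed for each example. Thus $f_t$ can be the clipped gradient of any loss of any model under any single-example augmentation.

**Mixup training.** A *mixing rule* is the law of a pair $(\lambda,g)\in[1/2,1]^2$ with $\mathbb P(\lambda<1)>0$. It does not depend on $d$ or on the data. For independent $(x,y),(x',y')\sim\mathcal D$, put
$$z=\lambda x+(1-\lambda)x',\qquad \tilde y=gy+(1-g)y',\qquad \mathcal L(W)=\mathbb E\,\ell(F(W;z),\tilde y).$$
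Standard Beta Mixup is included, by exchanging the two examples when $\lambda<1/2$. So are all the decoupled rules tested by Zou et al., and the rule $g=1$, which does not mix labels at all.

We initialize $w_{j,r}^{(0)}\sim N(0,I/m)$ independently and iterate
$$W^{(t+1)}=W^{(t)}-\eta\big(\nabla\mathcal L(W^{(t)})+E^{(t)}\big),\qquad\|E^{(t)}\|\le\tau. \tag{2}$$
The errors $E^{(t)}$ are arbitrary. They account for sampling, rounding and injected noise.

**Calibration.** One of our results uses histogram binning (Zadrozny and Elkan, 2001). It divides $[-d,d]$ into bins of width $d^{-15}$ and estimates $\mathbb E[y\mathbf 1\{F(W;x)\in\text{bin}\}]$ to accuracy $d^{-18}$. On each bin it predicts the sign of the estimate. This step is itself an SQ algorithm with polynomial resources.

## 4 Main Theory

We begin with the negative result. Expectations include the random key.

**Theorem 4.1.** *Let the data follow Definition 3.1.*

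*(a) For every SQ algorithm making at most $2^{n/8}$ queries of tolerance at least $2^{-n/8}$, there is a valid oracle under which its expected test error is at least $\rho/2-2^{-n/4}$.*

*(b) Every noisy gradient method has expected test error at least*
$$\frac\rho2-2^{-n/4}-\frac1{2\nu}\sqrt{T\big(B^{-1}+2^{-3n/4}\big)}.$$

In other words, per-example training can only guess on the hard data. Mixup training classifies them.

**Theorem 4.2.** *There is an absolute constant $C_0$ such that the following holds for every activation and mixing rule as above. Suppose*
$$\eta T\ge d^{C_0},\qquad\max\{m^{-1/2},\ \eta m,\ \tau\}\le(\eta T)^{-4}.$$
*Then for every $S$, with probability $1-O(1/d)$ over $\mathcal C$ and the initialization, every run of (2) satisfies*
$$\mathbb P_{\mathcal D}\big[yF(W^{(T)};x)\le0\big]\le2e^{-L^2/n}+2/d.$$
*If $L=1$, the calibrated network has test error at most $2/d$.*

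All parameters can be polynomial. Taking $C_0$ to be an integer, one choice is $m=d^{8C_0}$, $\eta=d^{-12C_0}$, $T=d^{13C_0}$ and $\tau=d^{-4C_0}$.

The theorem also covers full-batch Mixup on all pairs from a training set of polynomial size $B$, with clipping and Gaussian noise of inverse-polynomial level $\nu$. The same $T,B,\nu$ can make the bound in Theorem 4.1(b) equal to $\rho/2-o(1)$ (Appendix B.4). The two theorems therefore compare methods with equal data, steps and noise.

**Corollary 4.3.** *Fix $\varepsilon\in(0,1/4)$ and let $\rho=1-\varepsilon$.*

*(i) Let $L$ be the least odd integer with $L\ge\sqrt{n\log(4/\varepsilon)}$. Mixup training reaches test error $\varepsilon$ in polynomial time. An SQ algorithm needs $d^{\Omega(\log d/(\log\log d)^2)}$ queries or inverse tolerance to guarantee expected error below $1/2-\varepsilon$.*

*(ii) Let $L=1$. Mixup training followed by calibration reaches test error $2/d$ in polynomial time. An SQ algorithm needs $2^{\Omega(d)}$ queries or inverse tolerance to guarantee expected error below $1/2-\varepsilon$.*

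Predicting what Mixup will do is exponentially hard, even without calibration.

**Theorem 4.4.** *Take $\rho,L$ as in Corollary 4.3(i), and train as in Theorem 4.2. With probability $1-O(1/d)$, Mixup has test error at most $\varepsilon$ when the data follow $\mathcal D$, and at least $1-2\varepsilon$ when they follow $\mathcal D^-$. However, no SQ algorithm with $2^{d/20}$ queries of tolerance $2^{-d/20}$ can guarantee advantage more than $2\cdot2^{-d/10}$ in distinguishing $\mathcal D$ from $\mathcal D^-$, even if it is given $S$.*

## 5 Overview of the Analysis

### 5.1 Feature Learning of Per-Example Training

Define $\mathcal D_\varnothing$ by giving the hard data independent random labels and replacing each codeword by a uniform element of $\mathbb F_3^{2k}$. The symbol $\beta$ is then symmetric and independent of $b$. Hence the law of $(b,\beta\xi)$ does not depend on $v$, and $\mathcal D_\varnothing$ does not depend on the key.

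**Lemma 5.1.** *For every fixed map $f$ from examples to a Euclidean unit ball,*
$$\mathbb E_{S,\mathcal C}\|\mathbb E_{\mathcal D}f-\mathbb E_{\mathcal D_\varnothing}f\|^2\le2^{-3n/4}.$$

A per-example method therefore behaves as if it were trained on $\mathcal D_\varnothing$.

### 5.2 Feature Learning of Mixup Training

Define symmetric matrices $Q,V$ by
$$z^\top Qz=\langle z_a,z_b\rangle,\qquad z^\top Vz=z_0\langle v,z_h\rangle.$$
The common data satisfy $x^\top Qx=y$, so the network learns a logit close to $c\,z^\top Qz$ for some $c>0$. This logit vanishes on every single rare example. On a mixture of types A and B it equals $c\lambda(1-\lambda)\langle a,b\rangle$. The common features have thus taught the network to take an inner product *between two examples*.

The cross-entropy gradient applies $\varphi'$ to this inner product. Although $\varphi'$ is monotone, the result is correlated with the residue modulo 3. Let $\psi(j)\in\{-1,0,1\}$ denote the residue of $j$.

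**Lemma 5.2.** *For independent uniform $a,b\in\{-1,0,1\}^K$, let*
$$\Gamma(t)=\mathbb E\big[\varphi'(t\langle a,b\rangle)\,\psi(\langle a,b\rangle)\big].$$
*There is a positive continuous function $\Gamma_0$ on $(0,\infty)$ such that $\Gamma(t)\ge\Gamma_0(t)/\sqrt K$ for all $K\ge1$ and $t>0$.*

By (1), the residue is $-\alpha\beta$. It cancels the factor $\alpha\beta$ in $z_0z_h=\lambda(1-\lambda)\alpha\beta\xi$, which leaves a gradient along $v$. The correlation is positive for every $t>0$, so averaging over $\lambda$ cannot remove it.

To make this precise, consider the convex function
$$R(M,\theta)=\mathbb E\,\ell\big(z^\top Mz+\langle\theta,z\rangle,\tilde y\big)$$
of a symmetric matrix $M$ and a vector $\theta$.

**Lemma 5.3.** *Let $v=\pm v_S$. There are a positive $c=\Theta(1)$ and $\delta\in[d^{-14},d^{-12}]$ such that, with probability $1-2^{-\Omega(d)}$ over $\mathcal C$, the function $R$ has a unique minimizer $(M^*,0)$, and*
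$$\|M^*-cQ-\delta V\|=O(\delta d^{-6}).$$
*Moreover, if $R^*$ is the minimum and $r$ is the distance from $(M,\theta)$ to $(M^*,0)$, then*
$$R(M,\theta)-R^*\ge\tfrac\mu2\min\{r,r^2\},\qquad\mu=\Omega(d^{-4}). \tag{3}$$

It remains to show that the nonconvex iteration finds this minimizer.

**Lemma 5.4.** *Assume the conclusion of Lemma 5.3 and the parameter conditions of Theorem 4.2. With probability $1-O(1/d)$ over the initialization, every run of (2) satisfies $\|W^{(t)}\|\le d^7$ for all $t\le T$, and*
$$\sup_{x\in[-1,1]^d}\big|F(W^{(T)};x)-x^\top M^*x\big|\le d^{-20}.$$

The proof uses an approximately conserved matrix, in the spirit of the balancedness laws of Du, Hu and Lee (2018). It keeps the weights away from saddle points. It also keeps the individual neurons small, so that $\sigma$ is close to its quadratic Taylor polynomial.

### 5.3 Implications for the Regularization View of Mixup

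The separation disappears in several neighboring settings.

**Proposition 5.5.** *Let $H(x,y,x',y')$ be a coordinate of the gradient of a Mixup objective, averaged over $(\lambda,g)$. Suppose that $H$, the inputs and the weights are polynomially bounded. In each of the following cases, an SQ algorithm with polynomial resources estimates $\mathbb EH$ to any inverse-polynomial accuracy:*

*(a) the loss is cross-entropy and the marginal law of $x$ is known;*

*(b) $H$ is a constant-degree polynomial in $(x',y')$ whose coefficients are polynomially bounded functions of $(x,y)$;*

*(c) the loss is cross-entropy and the model is linear in $x$.*

Part (a) is also a special case of a theorem of Feldman and Ghazi (2017). It shows that the input distribution must vary with the key, as ours does. Part (c) shows that a nonlinear model is needed.

Part (b) covers the quadratic network with square loss. It also covers every fixed-order Taylor expansion of the Mixup loss in the partner example, provided the derivatives involved are polynomially bounded. All these surrogates are subject to Theorem 4.1. The benefit proved here is therefore missing from each of them.

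## 6 Conclusion

We showed that Mixup can learn in polynomial time what no per-example method with noisy gradients can. The mechanism agrees with two findings of Zou et al. (2023): common features help to extract information from rare data, and the label interpolation rule is inessential. Here the benefit is also a property of the minimizer, and needs no early stopping.

The distributions are designed for the separation and the polynomial exponents are large. We do not claim that this mechanism explains the gains of Mixup on natural images. The corresponding question for ReLU networks is left open, as is an exponential learning separation without calibration.

## Appendix A. Detailed Proof for Per-Example Training

### A.1 Averages over a Random Code

Let $\mathcal U=\mathbb F_3^{2k}$. For a function $f$ on $\mathcal U^2$, write $f[X,Y]$ for its average over $X\times Y$.

**Lemma A.1.** *Let $f$ map $\mathcal U^2$ to a Euclidean unit ball, and put $\tilde f(w,w')=3\cdot\mathbf 1\{\langle w,w'\rangle\equiv0\}f(w,w')$. Each of*
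$$f[\mathcal C,\mathcal C]-f[\mathcal U,\mathcal U],\qquad f[\mathcal C^\perp,\mathcal C^\perp]-f[\mathcal U,\mathcal U],\qquad f[\mathcal C,\mathcal C^\perp]-\tilde f[\mathcal U,\mathcal U]$$
*has expected squared norm $O(3^{-k})$.*

*Proof.* Four independent draws from $\mathcal C$ are linearly independent except with probability $O(3^{-k})$. Every independent quadruple lies in the same number of $k$-dimensional subspaces. So the law of the four draws is within total variation $O(3^{-k})$ of uniform on $\mathcal U^4$. Expanding the square gives the first claim. The second follows because $\mathcal C^\perp$ has the same law as $\mathcal C$.

For the third claim, draw $w_1,w_2$ from $\mathcal C$ and $w_1',w_2'$ from $\mathcal C^\perp$. Call a quadruple *orthogonal* if $\langle w_i,w_j'\rangle\equiv0$ for all $i,j$. Call it *regular* if, in addition, both pairs are linearly independent.

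Our quadruple is regular except with probability $O(3^{-k})$. Given regularity it is uniform, because the number of $\mathcal C$ with
$$\operatorname{span}(w_1,w_2)\subset\mathcal C\subset\operatorname{span}(w_1',w_2')^\perp$$
is the same for all regular quadruples. There are $3^{8k-4}(1-O(3^{-2k}))$ regular quadruples and $O(3^{6k})$ other orthogonal ones. Hence the law is within $O(3^{-k})$ in $\ell_1$ of the measure with density $81\cdot\mathbf 1\{\text{orthogonal}\}$ relative to the uniform law.

Put $\mathrm e(t)=\exp(2\pi it/3)$, so that $3\cdot\mathbf 1\{t\equiv0\}=\sum_{j\in\mathbb F_3}\mathrm e(jt)$. Up to an error $O(3^{-k})$, the quantity $\mathbb E\|f[\mathcal C,\mathcal C^\perp]\|^2$ equals
$$\sum_{j,j'\in\mathbb F_3}\mathbb E_{\mathcal U^4}\Big[\big\langle\tilde f(w_1,w_1'),\tilde f(w_2,w_2')\big\rangle\,\mathrm e\big(j\langle w_1,w_2'\rangle+j'\langle w_2,w_1'\rangle\big)\Big].$$
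The term $j=j'=0$ is $\|\tilde f[\mathcal U,\mathcal U]\|^2$.

If $j\ne0$, fix $w_2$ and $w_1'$. The matrix $(\mathrm e(j\langle w_1,w_2'\rangle))_{w_1,w_2'}$ is $3^k$ times a unitary matrix of order $3^{2k}$. Since $\|\tilde f\|\le3$, the term has modulus at most $9\cdot3^{-k}$. (This is Lindsey's lemma.) The case $j'\ne0$ is symmetric.

The same counting with one draw from each side gives $\mathbb Ef[\mathcal C,\mathcal C^\perp]=\tilde f[\mathcal U,\mathcal U]+O(3^{-k})$. Expanding the square completes the proof. ∎

### A.2 Proof of Lemma 5.1

The two distributions differ on three types of data. The hard data contribute
$$\rho\,\mathbb E\Big[ss'\chi_S(u)\,\frac{f(x,1)-f(x,-1)}2\Big].$$
The functions $ss'\chi_S(u)$ are orthonormal. By Bessel's inequality, this vector has mean squared norm at most $\binom n{n/2}^{-1}\le(n+1)2^{-n}$.

For each rare type, fix $S$ and average $f$ over the label and $\xi$. This leaves a function of one codeword, whose contribution has mean squared norm $O(3^{-k})$ by Lemma A.1. Since $k\ge n/2$ and $\sqrt3>2^{3/4}$, the lemma follows. ∎

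### A.3 Proof of Theorem 4.1

By Bessel's inequality again, a classifier independent of the key has expected absolute correlation at most $2^{-3n/8}$ with the hard labels. Its expected test error is therefore at least $\rho/2-2^{-3n/8}$. Below we fix the internal randomness of the algorithm.

(a) Let the oracle answer $\mathbb E_{\mathcal D_\varnothing}f$ whenever this is valid, and $\mathbb E_{\mathcal D}f$ otherwise. The run in which all answers are of the first kind is independent of the key. By Lemma 5.1, Markov's inequality and a union bound, the actual run differs from it with probability at most
$$2^{n/8}\cdot2^{n/4}\cdot2^{-3n/4}=2^{-3n/8}.$$
This proves (a).

(b) We compare with an uninformative run, as in Abbe and Sandon (2020). Let $P_\varnothing$ be the law of the observations when each batch mean is replaced by $\mathbb E_{\mathcal D_\varnothing}f_t$. Let $P$ be their actual law, conditional on the key, all examples and all seeds. The chain rule gives
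$$\mathrm{KL}(P_\varnothing\|P)=\frac1{2\nu^2}\sum_t\mathbb E_{P_\varnothing}\Big\|\mathbb E_{\mathcal D_\varnothing}f_t-\frac1B\sum_if_t(x_i,y_i)\Big\|^2.$$
Under $P_\varnothing$, the map $f_t$ is independent of everything we conditioned on. After averaging over those variables, each summand is at most $2^{-3n/4}+1/B$, its squared bias plus its variance. Pinsker's and Jensen's inequalities bound the expected total variation distance by the last term of the theorem. ∎

## Appendix B. Detailed Proof for Mixup Training

### B.1 Proof of Lemma 5.2

Let $X=\langle a,b\rangle$. Each $a_ib_i$ equals $1$ and $-1$ with probability $2/9$ each, and is $0$ otherwise. Hence $\mathbb E\cos(\omega X)=\vartheta(\omega)^K$, where $\vartheta(\omega)=(5+4\cos\omega)/9>0$.

The classical integral $\int_0^\infty\frac{\sin(\omega f)}{\sinh(\pi\omega)}\,d\omega=\frac12\tanh\frac f2$ gives
$$\varphi'(tX)=\int_0^\infty w(\omega)\sin(\omega X)\,d\omega,\qquad w(\omega)=\frac1{t\sinh(\pi\omega/t)}.$$
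Also $\psi(X)=\frac2{\sqrt3}\sin(2\pi X/3)$. Therefore
$$\Gamma(t)=\frac1{\sqrt3}\int_0^\infty w(\omega)D(\omega)\,d\omega,\qquad D(\omega)=\vartheta(\omega-\tfrac{2\pi}3)^K-\vartheta(\omega+\tfrac{2\pi}3)^K.$$

The function $D$ is odd and $2\pi$-periodic. It is nonnegative on $[0,\pi]$, because $\cos(\omega-\frac{2\pi}3)-\cos(\omega+\frac{2\pi}3)=\sqrt3\sin\omega$. Thus
$$\sqrt3\,\Gamma(t)=\sum_{j\ge0}\int_0^\pi\big[w(2\pi j+\omega)-w(2\pi j+2\pi-\omega)\big]D(\omega)\,d\omega.$$
Every integrand is nonnegative, since $w$ is strictly decreasing.

Keep only $j=0$ and $\omega\in[\frac{2\pi}3-K^{-1/2},\frac{2\pi}3]$. On this interval,
$$\vartheta(\omega-\tfrac{2\pi}3)^K\ge\Big(1-\frac2{9K}\Big)^K\ge\frac79,\qquad\vartheta(\omega+\tfrac{2\pi}3)\le\frac13.$$
So $D\ge4/9$ there. The lemma holds with $\Gamma_0(t)=\frac14[w(\frac{2\pi}3)-w(\frac{4\pi}3)]$. ∎

### B.2 Proof of Lemma 5.3

**The label term.** The distribution is invariant under $(x,y)\mapsto(-x,y)$. Consequently $\mathbb Ex=0$, $R(M,\theta)=R(M,-\theta)$, and $\nabla_\theta R(M,0)=0$. We also have $\mathbb Ey=0$.

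Only the common data contribute to $\mathbb E[yxx^\top]$. On the hard data, the $(0,h)$ block is $\mathbb E[\chi_S(u)\Phi(u)]=0$ because $|S|>L$, and the other blocks vanish after averaging over $s$. It follows that
$$\mathbb E[\tilde yzz^\top]=\frac{2\Lambda}KQ,\qquad\Lambda=\pi_0\,\mathbb E\big[g\lambda^2+(1-g)(1-\lambda)^2\big]\ge\frac{\pi_0}8.$$
Write $q=z^\top Qz$. Since $\|Q\|^2=K/2$, we have $\Lambda=\mathbb E[\tilde yq]$.

**An averaged loss.** Define a measure on pairs of examples by making two changes to their true law.

- Replace all codewords by independent uniform elements of $\mathcal U$.
- On pairs consisting of one type A and one type B example, insert the weight $3\cdot\mathbf 1\{\langle a,b\rangle+\alpha\beta\equiv0\}$.

Let $\widetilde{\mathbb E}_v$ denote integration against this measure and the mixing rule. Let $\widetilde{\mathbb E}_0$ denote the same with $v=0$ in the law of $\xi$. Put
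$$\widetilde R_v(M)=\widetilde{\mathbb E}_v\,\varphi(z^\top Mz)-\frac\Lambda K\langle Q,M\rangle,$$
and define $\widetilde R_0$ likewise. Neither function depends on $\mathcal C$.

**Step 1: the common feature.** Consider $j(c)=\widetilde R_0(cQ)$. Pairs containing a rare example have mass $O(p)$ and satisfy $|q|\le d$. On all other pairs, $|q|\le1$ and the averaged measure equals the true one. Hence, uniformly in $c>0$,
$$j'(c)=\mathbb E\big[\varphi'(cq)q-\tilde yq/2\big]+o(1)\le\frac c4-\frac{\pi_0}{16}+o(1).$$

In the other direction,
$$\varphi'(cq)q=\frac{|q|}2-\frac{|q|}{1+e^{c|q|}}\ge\frac{|q|}2-\frac1c.$$
The quantity $|q|-\tilde yq$ is always nonnegative. If $x$ is hard and $x'$ is common, then $q=(1-\lambda)^2y'$, and the mean of $|q|-\tilde yq$ on such pairs is $\mathbb E[g(1-\lambda)^2]$. Therefore
$$j'(c)\ge\tfrac12\rho\pi_0\,\mathbb E[g(1-\lambda)^2]-\frac1c-o(1).$$
So $j'$ has a zero $c$ between two positive constants. Fix this $c$.

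**Step 2: symmetry.** Under $\widetilde{\mathbb E}_0$, the measure of $z$ is invariant under negating any one of its four blocks. It is also invariant under applying the same signed permutation to $z_a$ and $z_b$. On unweighted pairs this is immediate from Definition 3.1. On weighted pairs, we accompany the negation of $a$, $b$ or $\alpha$ by $(\beta,\xi)\mapsto(-\beta,-\xi)$, which preserves both the weight and $\beta\xi$. We negate $z_h$ by $\xi\mapsto-\xi$.

Negating $z_a$ or $z_b$ changes the sign of $\varphi'(cq)$. So only the $(a,b)$ block of $\widetilde{\mathbb E}_0[\varphi'(cq)zz^\top]$, and its transpose, can be nonzero. That block commutes with every signed permutation, so it is a multiple of the identity. Thus $\nabla\widetilde R_0(cQ)$ is a multiple of $Q$, and $j'(c)=0$ gives
$$\nabla\widetilde R_0(cQ)=0. \tag{4}$$

Next consider
$$\nabla^2\widetilde R_0(cQ)[V]=\widetilde{\mathbb E}_0\big[\varphi''(cq)\,z_0\langle v,z_h\rangle\,zz^\top\big].$$
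Negating $z_0$ or $z_h$ shows that only the $(0,h)$ block and its transpose survive. That block is $\widetilde{\mathbb E}_0[\varphi''(cq)z_0^2z_hz_h^\top]v$.

Condition on $\lambda$, the two types, the codewords, and the first three blocks of both inputs. Then $x_h$ and $x'_h$ are independent and centered, and their covariances are multiples of the identity. Hence
$$\nabla^2\widetilde R_0(cQ)[V]=\kappa V,\qquad\kappa=2\,\widetilde{\mathbb E}_0\big[\varphi''(cq)z_0^2z_{h,1}^2\big]=\Theta(1). \tag{5}$$
For the lower bound, pairs of hard examples have $q=0$ and contribute at least $\rho^2/8$ to $\kappa$.

**Step 3: the hard feature.** Only weighted pairs contribute to $\widetilde R_v-\widetilde R_0$. On all other pairs, the symmetry of $\beta$ makes the law of the inputs independent of $v$.

On a pair of types (A, B),
$$z=\big(\lambda a,\ (1-\lambda)b,\ \lambda\alpha,\ (1-\lambda)\beta\xi\big),\qquad q=\lambda(1-\lambda)\langle a,b\rangle.$$
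Entries of $zz^\top$ of degree $0$ or $2$ in $\xi$ have a $\xi$-average that does not depend on $v$. The $(a,h)$ and $(b,h)$ blocks of $\varphi'(cq)zz^\top$ integrate to zero, by the symmetry $(a,b)\mapsto(-a,-b)$.

This leaves the $(0,h)$ block. Before weighting, $\alpha\beta$ equals $1$ and $-1$ with probability $2/9$ each. The weight forces $\alpha\beta=-\psi(\langle a,b\rangle)$. For fixed $\lambda$, the block therefore integrates to
$$-\tfrac23\,\lambda(1-\lambda)\,\Gamma\big(c\lambda(1-\lambda)\big)\,v/N.$$
The order (B, A) gives the same value. The $(0,h)$ block of $V$ is $v/2$, so
$$\nabla(\widetilde R_v-\widetilde R_0)(cQ)=-\gamma V,\qquad\gamma=\frac{8p^2}{3N}\,\mathbb E\big[\lambda(1-\lambda)\Gamma(c\lambda(1-\lambda))\big]. \tag{6}$$
By Lemma 5.2 the integrand is nonnegative, and it is $\Omega(d^{-1/2})$ with constant probability. Hence $\gamma=\Omega(p^2d^{-3/2})$ and $\gamma=O(p^2/d)$.

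Set $\delta=\gamma/\kappa\in[d^{-14},d^{-12}]$ and $\bar M=cQ+\delta V$. We have $|z^\top Vz|\le\sqrt d$ and $\|zz^\top\|\le d$, and the weighted pairs have mass $O(p^2)$. Taylor's theorem and (4)–(6) give
$$\nabla\widetilde R_v(\bar M)=\big[\kappa\delta V+O(\delta^2d^2)\big]+\big[-\gamma V+O(p^2\delta d^2)\big]=O(p^2\delta d^2).$$

**Step 4: the actual code.** The matrix $\bar M$ does not depend on $\mathcal C$. For each pair of types, integrate $\varphi'(z^\top\bar Mz)zz^\top$ over everything except the codewords. The result is a function of at most two codewords, with norm at most $d$. Lemma A.1 yields
$$\mathbb E_{\mathcal C}\|\nabla_MR(\bar M,0)-\nabla\widetilde R_v(\bar M)\|^2=O(d^23^{-k}).$$
By Markov's inequality, with probability $1-2^{-\Omega(d)}$,
$$\|\nabla R(\bar M,0)\|=O(p^2\delta d^2). \tag{7}$$

**Step 5: curvature.** Pairs of noise examples have probability $d^{-2}$ and satisfy $\|z\|\le1$. Their logits are $O(1)$ throughout the ball of radius $2$ around $(\bar M,0)$. So $\varphi''=\Omega(1)$ on these pairs throughout that ball.

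The signs of $x$ and $x'$ are independent. For any symmetric $\Delta$ and any vector $w$, this gives
$$\mathbb E\big[(z^\top\Delta z+\langle w,z\rangle)^2\mid\text{both noise}\big]\ge\frac{4\,\mathbb E[\lambda^2(1-\lambda)^2]}{d^2}\|\Delta\|^2+\frac{\|w\|^2}{4d}.$$
Hence $R$ is $\mu$-strongly convex on the ball, with $\mu=\Omega(d^{-4})$.

By (7) and convexity, $R$ has a unique global minimizer, at distance $O(p^2\delta d^2/\mu)=O(\delta d^{-6})$ from $(\bar M,0)$. Its vector component is zero because $R$ is even in $\theta$. Strong convexity gives (3) for $r\le1$, and convexity along rays extends it to $r>1$. ∎

### B.3 Proof of Lemma 5.4

Put $\sigma_1=\sigma'(0)$, $\sigma_2=\sigma''(0)/2$ and $\zeta=(\eta T)^{-2}$. The hypotheses give $m^{-1/2},\eta m,\tau\le\zeta^2$. No exponent hidden in $\mathrm{poly}$ below depends on $C_0$, which we choose last.

Let $W_j\in\mathbb R^{d\times m}$ have columns $w_{j,r}$, and define
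$$M=\sigma_2(W_1W_1^\top-W_2W_2^\top),\qquad\theta=\sigma_1(W_1-W_2)\mathbf 1.$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$ if $\sigma_1\ne0$, and $\Pi=I$ otherwise. Put
$$U_j=W_j\Pi,\qquad Z_j=W_j-U_j,\qquad J=U_1^\top U_2.$$
If $\sigma_1=0$, then $Z_j=0$. Otherwise $\|\theta\|=|\sigma_1|\sqrt m\,\|Z_1-Z_2\|$.

Let $\|\cdot\|_4$ denote the $\ell_4$ norm of the vector of column lengths. It is at most the Frobenius norm. Taylor's theorem gives, for $x\in[-1,1]^d$,
$$|F(W;x)-x^\top Mx-\langle\theta,x\rangle|\le\mathrm{poly}\cdot\|W\|\,\|W\|_4^2. \tag{8}$$
Write $\ell'=\varphi'(F(W;z))-\tilde y/2\in[-1,1]$, $G_1=\mathbb E[\ell'z]$ and $G_2=\mathbb E[\ell'zz^\top]$. Expanding $\sigma'$ gives
$$\nabla_{W_j}\mathcal L=(-1)^{j-1}\big(\sigma_1G_1\mathbf 1^\top+2\sigma_2G_2W_j\big)+O(\mathrm{poly}\cdot\|W\|_4^2). \tag{9}$$

**Initialization.** We use a standard bound (Davidson and Szarek, 2001). For $m'\ge d$, the singular values of a $d\times m'$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt{m'}$, except with probability $2e^{-t^2/2}$. Combining this with Markov's inequality, the following hold with probability $1-O(1/d)$:

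- all $d$ singular values of each $U_j^{(0)}$ lie in $[1/2,2]$;
- $\|Z_j^{(0)}\|\le d/\sqrt m$;
- $\|W^{(0)}\|_4^4\le d^3/m$.

On this event, $\mathsf s_d(J^{(0)})\ge1/4$, $\|J^{(0)}\|\le4\sqrt d$, $\|\theta^{(0)}\|=O(d)$ and $\mathcal L(W^{(0)})\le d^2$.

We prove by induction that every iterate satisfies
$$\mathcal L(W)\le d^2+1,\qquad\|J-J^{(0)}\|\le\zeta,\qquad\|Z_1+Z_2\|\le\zeta, \tag{10}$$
$$\|W\|+\|\theta\|\le d^7. \tag{11}$$
Both hold initially. In Steps 1–3 we assume (10), together with (11) relaxed to $2d^7$.

**Step 1: the neurons are small.** We have $\mathsf s_d(J)\ge1/8$, and hence $\mathsf s_d(U_2)\ge\mathsf s_d(J)/\|U_1\|\ge1/\mathrm{poly}$. If $u_{1,r}$ is column $r$ of $U_1$, then row $r$ of $J$ is $u_{1,r}^\top U_2$. Therefore
$$\|u_{1,r}\|\le\mathrm{poly}\cdot\big(\|u_{1,r}^{(0)}\|+\|\mathrm{row}_r(J-J^{(0)})\|\big).$$
It follows that $\|U_1\|_4\le\mathrm{poly}\cdot(m^{-1/4}+\zeta)\le\mathrm{poly}\cdot\zeta$. The columns of $J$ give the same bound for $U_2$.

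The bound on $\theta$ gives $\|Z_1-Z_2\|\le\mathrm{poly}\cdot\zeta^2$. With (10), this yields $\|Z_j\|\le\mathrm{poly}\cdot\zeta$. Thus $\|W\|_4\le\mathrm{poly}\cdot\zeta$, and both remainders in (8) and (9) are at most $\mathrm{poly}\cdot\zeta^2$.

**Step 2: the relaxed bound improves to (11).** By (8), $R(M,\theta)\le d^2+2$. Since $R^*\ge0$, inequality (3) gives $\|M\|+\|\theta\|=O(d^6)$. Now use $W_jW_j^\top=U_jU_j^\top+Z_jZ_j^\top$ and the identity
$$\|U_1U_1^\top\|^2+\|U_2U_2^\top\|^2=\|U_1U_1^\top-U_2U_2^\top\|^2+2\|J\|^2.$$
They give $\|U_j\|^2\le\sqrt d\,\|U_jU_j^\top\|=O(d^{6.5})$. Hence $\|W\|+\|\theta\|=O(d^6)\le d^7$.

**Step 3: the gradient controls the loss.** For a unit vector $w\in\mathbb R^d$, the matrix $J-U_1^\top ww^\top U_2$ has rank less than $d$. So $1/8\le\mathsf s_d(J)\le\|U_1^\top w\|\,\|U_2^\top w\|$, which implies
$$U_1U_1^\top+U_2U_2^\top\succeq I/4.$$
Multiplying (9) on the right by $\Pi$ removes the term containing $\sigma_1$. It follows that
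$$|\sigma_2|\,\|G_2\|\le\|\nabla\mathcal L\|+\mathrm{poly}\cdot\zeta^2.$$
If $\sigma_1\ne0$, then (9) also gives $\|G_1\|\le\mathrm{poly}\cdot(\|\nabla\mathcal L\|+\zeta^2)$. If $\sigma_1=0$, then $\theta=0$ and $\nabla_\theta R=0$. By (8), $\nabla R(M,\theta)$ differs from $(G_2,G_1)$ by at most $\mathrm{poly}\cdot\zeta^2$. In both cases,
$$\|\nabla R(M,\theta)\|\le\mathrm{poly}\cdot(\|\nabla\mathcal L\|+\zeta^2).$$

Convexity gives $\|\nabla R\|\ge(R-R^*)/r$, with $r$ as in (3). Combining this with (3),
$$\|\nabla R\|^2\ge\min\{\mu(R-R^*)/2,\ \mu^2/4\}.$$
Since $R-R^*\le d^2+2$, we obtain $R-R^*\le\mathrm{poly}\cdot\|\nabla R\|^2$. Therefore, for some $A=\mathrm{poly}$ with $A\ge1$,
$$\mathcal L(W)-R^*\le A\big(\|\nabla\mathcal L(W)\|^2+\zeta^2\big). \tag{12}$$

**Step 4: the induction.** Suppose (10) and (11) hold up to time $t<T$. By (9), $\|\nabla\mathcal L\|\le\sqrt m\cdot\mathrm{poly}$. So one step changes $W$ and $\theta$ by at most $\eta m\cdot\mathrm{poly}=o(1)$, and the relaxed form of (11) holds along the step.

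On the ball $\|W\|\le2d^7$, the Hessian of $\mathcal L$ has operator norm at most $m\cdot\mathrm{poly}\le1/\eta$. The descent inequality then gives
$$\mathcal L(W^{(t+1)})\le\mathcal L(W^{(t)})-\frac\eta2\|\nabla\mathcal L(W^{(t)})\|^2+\frac\eta2\tau^2. \tag{13}$$
Since $\eta T\tau^2\le1$, summing proves the first bound in (10).

Up to errors of norm $\eta\cdot\mathrm{poly}\cdot\zeta^2$, the updates are
$$U_1\leftarrow U_1-2\eta\sigma_2G_2U_1,\qquad U_2\leftarrow U_2+2\eta\sigma_2G_2U_2,$$
$$Z_1+Z_2\leftarrow Z_1+Z_2-2\eta\sigma_2G_2(Z_1-Z_2).$$
Because $G_2$ is symmetric, the first-order terms cancel in $J=U_1^\top U_2$. Recall that $\eta\le\zeta^2$ and $\|Z_1-Z_2\|\le\mathrm{poly}\cdot\zeta^2$. So both $J$ and $Z_1+Z_2$ change by at most $\eta\cdot\mathrm{poly}\cdot\zeta^2$ per step. Their total change is at most
$$\eta T\cdot\mathrm{poly}\cdot\zeta^2=\mathrm{poly}\cdot\frac\zeta{\eta T}\le\frac\zeta2$$
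once $C_0$ is large. Initially $\|Z_1+Z_2\|\le2d\zeta^2\le\zeta/2$. Thus (10) holds at time $t+1$, and Step 2 restores (11).

**Step 5: convergence.** Inequalities (12) and (13) give
$$\mathcal L(W^{(t+1)})-R^*\le\Big(1-\frac\eta{2A}\Big)\big(\mathcal L(W^{(t)})-R^*\big)+\eta\zeta^2.$$
Hence $\mathcal L(W^{(T)})-R^*\le d^2e^{-\eta T/(2A)}+2A\zeta^2$. For large $C_0$, this and (8) imply $R(M^{(T)},\theta^{(T)})-R^*\le d^{-50}$. By (3), the distance to $(M^*,0)$ is $O(d^{-23})$. A final application of (8) proves the lemma. ∎

### B.4 Proofs of the Main Results

**Proof of Theorem 4.2.** Lemmas 5.3 and 5.4 give, for all $x\in[-1,1]^d$,
$$\big|F(W^{(T)};x)-c\langle x_a,x_b\rangle-\delta x_0\langle v,x_h\rangle\big|\le\delta d^{-4}. \tag{14}$$
All common data are therefore classified correctly.

For a hard example, let $X=\sum_{i\in S}u_i$. This is odd, so $|P_S(u)|\ge1$. If $|X|\le L$, exactly $l-(X-1)/2$ of the factors $X-2j$ are negative. Since $\chi_S(u)=(-1)^{(|S|-X)/2}$, we get $\chi_S(u)P_S(u)\ge1$.

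By Parseval's identity, the coefficient vector of $P_S$ has norm at most $\max|P_S|\le n^L$. Also $N\ge(n/L)^L\ge n^{L/3}$. Hence, whenever $|X|\le L$,
$$y\,x_0\langle v_S,x_h\rangle=\chi_S(u)\langle v_S,\Phi(u)\rangle\ge N^{-3}>d^{-4}. \tag{15}$$
By (14), these examples are classified correctly. Hoeffding's inequality gives $\mathbb P(|X|>L)\le2e^{-L^2/n}$. The noise and rare data have total mass $1/d+2p\le2/d$. This proves the first claim.

Now let $L=1$. On a hard example, $j=ss'P_S(u)$ is an odd integer and $y=\sin(\pi j/2)$. By (14), the output is within $\delta d^{-4}$ of $\delta j/\sqrt{n/2}$. So hard examples with opposite labels have outputs more than $\delta/d\ge d^{-15}$ apart. Their outputs are $o(1)$, whereas common examples have outputs $cy+o(1)$.

Consequently, all common and hard examples in a given bin have the same label. The other data contribute zero to the mean estimated for that bin. A bin can therefore receive the wrong sign only if its common and hard examples have mass at most $d^{-18}$. There are $O(d^{16})$ bins, so the test error is at most $O(d^{-2})+1/d+2p\le2/d$. ∎

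**Finite samples and equal resources.** Take the polynomial parameters listed after Theorem 4.2. On the ball $\|W\|\le d^7$, the gradient on any mixed pair is bounded by some $G_{\max}=d^{O(1)}$ and is $d^{O(1)}$-Lipschitz in $W$. Clipping at $G_{\max}$ has no effect there.

Average this gradient over the mixing rule and all $B^2$ pairs of a training set. The average has bias $O(G_{\max}/B)$, and replacing one example changes it by $O(G_{\max}/B)$. Apply McDiarmid's inequality to each coordinate and take a union bound over a net of the ball. For a sufficiently large polynomial $B$, the average is uniformly within $\tau/2$ of $\nabla\mathcal L$, with probability $1-O(1/d)$.

For a sufficiently small inverse-polynomial $\nu$, the noise $N(0,\nu^2G_{\max}^2I)$ has norm at most $\tau/2$ at all $T$ steps, with probability $1-O(1/d)$. By induction using the norm bound of Lemma 5.4, this noisy empirical iteration is a run of (2). Finally, taking also $B\ge dT/\nu^2$ makes the last term of Theorem 4.1(b) equal to $o(1)$, because $2^{-3n/4}$ is smaller than every inverse power of $d$.

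**Proof of Corollary 4.3.** In (i), $2e^{-L^2/n}\le\varepsilon/2$. The bounds $(n/L)^L\le N\le(n+1)^L$ give $\log d=\Theta(\sqrt n\log n)$, so $n=\Theta((\log d/\log\log d)^2)$. In (ii), $d=3n+4$. Both parts now follow from Theorems 4.1 and 4.2. ∎

**Proof of Theorem 4.4.** The claim for $\mathcal D$ is Corollary 4.3(i). Under $\mathcal D^-$, inequality (14) holds with $v=-v_S$. By (15), every hard example with $|X|\le L$ is then misclassified. The error is at least $(1-\varepsilon)(1-\varepsilon/2)\ge1-2\varepsilon$.

Fix $S$. Replacing the codewords by uniform vectors turns $\mathcal D$ and $\mathcal D^-$ into the same distribution. By Lemma A.1, this replacement changes the mean of a fixed query by a quantity of mean square $O(3^{-k})$. Let the oracle answer according to the common distribution whenever this is valid. As in Appendix A.3, each of the two runs departs from those answers with probability at most
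$$2^{3d/20}\cdot O(3^{-d/6})\le2^{-d/10}.$$
This bounds the distinguishing advantage by $2\cdot2^{-d/10}$. ∎

### B.5 Proof of Proposition 5.5

(a) We have $\ell(f,\tilde y)=g\,\ell(f,y)+(1-g)\,\ell(f,y')$. Each term uses only one label. Integrating the other input against the known marginal turns each term into a single statistical query.

(b) Expand $H$ into polynomially many monomials in $(x',y')$. By independence, the mean of each term is a product of two per-example means.

(c) For the model $\langle w,x\rangle$, the gradient on a mixed pair is
$$\big(\varphi'(\lambda\langle w,x\rangle+(1-\lambda)\langle w,x'\rangle)-\tilde y/2\big)z.$$
Round $\langle w,x'\rangle$ to an inverse-polynomial grid. Since $\varphi'$ is Lipschitz, the error is inverse-polynomial. Summing over grid values writes $H$ as polynomially many products of a function of $(x,y)$ and a function of $(x',y')$. We conclude as in (b). ∎

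## References

- Abbe, E., Cornacchia, E. and Lotfi, A. (2023). Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*. arXiv:2306.16921.
- Abbe, E., Kamath, P., Malach, E., Sandon, C. and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*. arXiv:2108.04190.
- Abbe, E. and Sandon, C. (2020). On the universality of deep learning. *NeurIPS*.
- Aspnes, J., Beigel, R., Furst, M. and Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica* 14.
- Barzilai, D. and Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50.
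- Carratino, L., Cissé, M., Jenatton, R. and Vert, J.-P. (2022). On Mixup regularization. *JMLR* 23.
- Chidambaram, M., Wang, X., Wu, C. and Ge, R. (2023). Provably learning diverse features in multi-view data with midpoint Mixup. *ICML*.
- Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- Daniely, A. and Malach, E. (2020). Learning parities with neural networks. *NeurIPS*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.
- Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. *ITCS*. arXiv:1703.00066.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
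- Oh, J. and Yun, C. (2023). Provable benefit of Mixup for finding optimal decision boundaries. *ICML*.
- Oh, J. and Yun, C. (2024). Provable benefit of Cutout and CutMix for feature learning. *NeurIPS*. arXiv:2410.23672.
- Park, C., Yun, S. and Chun, S. (2022). A unified analysis of mixed sample data augmentation: a loss function perspective. *NeurIPS*.
- Zadrozny, B. and Elkan, C. (2001). Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*.
- Zhang, H., Cissé, M., Dauphin, Y. and Lopez-Paz, D. (2018). mixup: Beyond empirical risk minimization. *ICLR*.
- Zhang, L., Deng, Z., Kawaguchi, K., Ghorbani, A. and Zou, J. (2021). How does Mixup help with robustness and generalization? *ICLR*.
- Zou, D., Cao, Y., Li, Y. and Gu, Q. (2023). The benefits of Mixup for feature learning. *ICML*. arXiv:2303.08433.
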